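\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Sp}{\mathcal{S}^{p-1}}
\newcommand{\GS}{\mathcal{E}}

\begin{document}

\title{The exact finite-sample maximum bias of Tukey's median and the deepest
regression in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known error bounds for depth estimators have order $\sqrt{p/n}+\varepsilon$,
where $p$ is the dimension, $n$ the sample size and $\varepsilon$ the fraction of
outliers. The maximum bias curve gives the exact error only when $\sqrt{p/n}$ is
negligible. We determine the exact error when both terms matter. Suppose that
$p\to\infty$, $p/n\to0$, and that the outliers are added after the sample has been
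seen. If $\varepsilon\sqrt{n/p}\to t\in[0,\infty)$, the largest possible error of
Tukey's median at the normal model is $\{\rho(t)+o_P(1)\}\sqrt{p/n}$, where $\rho$
is given by a one-dimensional variational formula. Up to a scale factor, the same
curve holds for scale mixtures of normals and for the deepest regression with
normal covariates and known intercept. We also obtain the curve for a single
linear contrast and, for Tukey's median at the normal model, the exact term of
order $\sqrt{p/n}$ at every fixed $\varepsilon<1/3$. Bias and dispersion do not
add: $\rho(0)=1$, but $\rho(t)-1$ behaves like $\sqrt t$ near zero. The main step
is the solution of a min--max problem for a spherical spin glass.
\end{abstract}

\section{Introduction}

Since Huber (1964), the global robustness of an estimator has been summarized by
its maximum bias curve. Among depth estimators, this curve was computed by Chen
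and Tyler (2002) for the median of Tukey (1975), by Adrover, Maronna and Yohai
(2002) for the deepest regression of Rousseeuw and Hubert (1999), and by Adrover
and Ruiz (2025) for the deepest scatter matrix. For Tukey's median at the normal
model in dimension $p\ge2$ it is
\[
B(\varepsilon)=\Phi^{-1}\Big(\frac{1+\varepsilon}{2(1-\varepsilon)}\Big),
\qquad \varepsilon<1/3 .
\]
These are population results. Without contamination and with $p$ fixed, Bai and
He (1999) and Mass\'e (2002) described the sampling error through the solution of
a max--min problem for a Gaussian process.

Chen, Gao and Ren (2018) and Gao (2020) treated the two sources of error together
and obtained bounds of order $\sqrt{p/n}+\varepsilon$. Adrover and Ruiz (2025)
showed that the maximum bias curve can be read off these bounds. They split the
bound for Tukey's median into $B(\varepsilon)$ and a dispersion term, and examined
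how the two interact. Their dispersion term comes from a Vapnik--Chervonenkis
inequality, so it does not tell how bias and dispersion interact in the estimator
itself. Minsker and Shen (2024) proved that, for fixed $p$, a fraction
$o(n^{-1/2})$ of outliers has a negligible effect, and asked what happens between
that level and $\sqrt{p/n}$.

We compute the worst-case error itself, for $p\to\infty$ and $p/n\to0$, when the
outliers may depend on the sample. For Tukey's median at the normal model and
$\varepsilon\sqrt{n/p}\to t$, it is asymptotic to $\rho(t)\sqrt{p/n}$, where
\[
\rho(t)=\inf_{0<a\le1}\frac{\sqrt{2\pi}\,t+T(0)-T(a^2)+U(a^2)}{a}
\]
and $T$, $U$ are the functions defined in Section 4. For example, at
$\varepsilon=\sqrt{p/n}$ the error is about $4.76\sqrt{p/n}$, whereas the error
without outliers plus $B(\varepsilon)$ is about $3.51\sqrt{p/n}$. A second theorem
covers larger fractions of outliers, up to any level below the breakdown point.

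The link with spin glasses is that the empirical process of halfspaces has
covariance proportional to $\arcsin(u^tu')$. Methods from spin glass theory have
long been applied to random halfspaces in physics; see Gy\"orgyi and Reimann
(1997). The maximum of the corresponding Gaussian process is given by the Parisi
formula of Chen and Sen (2017) and Jagannath and Tobasco (2017). This gives the
depth of a fixed point. The maximum bias, however, depends on the farthest point
of a depth region, whose direction is determined by the sample, and so we need a
minimum of maxima. We bound it from below with the method of orthogonal replicas
of Subag (2018). The new step is the matching upper bound. We draw the direction
from a Gibbs measure, as in the construction of Franz and Parisi (1995), observe
that the conditional law of the process is then log-concave with respect to its
Gaussian law, and apply an inequality of Harg\'e (2004).

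Section 2 recalls the two depths and states the models. Section 3 defines the
finite-sample maximum bias. Section 4 derives its limit for $\varepsilon$ of order
$\sqrt{p/n}$. Section 5 treats larger $\varepsilon$ and the consequences for error
bounds, and Section 6 lists what remains open. All proofs are in the Appendix.

\section{Depth in location and regression: a review}

For a fit $\theta\in\mathbb R^p$ and a direction $u$ in the unit sphere $\Sp$, let
$N_n(\theta,u)$ be the proportion of the $n$ observations that satisfy
\[
u^t(X_i-\theta)\ge0\quad\text{(location)},\qquad
(u^tX_i)(y_i-\theta^tX_i)\ge0\quad\text{(regression)}.
\]
The depth of $\theta$ is $D_n(\theta)=\inf_uN_n(\theta,u)$, and any maximizer of
$D_n$ is a deepest fit. The observations are independent and follow one of two
models.

\begin{itemize}
\item[A1.] $X_i=\theta_0+s_i\Sigma^{1/2}Z_i$, where $Z_i\sim N_p(0,I)$, $s_i>0$ is
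independent of $Z_i$, and $\gamma=E(1/s_i)<\infty$.
\item[A2.] $y_i=\theta_0^tX_i+\epsilon_i$, where $X_i\sim N_p(0,\Sigma)$ and
$\epsilon_i$ is independent of $X_i$. The errors have a continuous distribution
function $F_0$ with $F_0(0)=1/2$ and $\gamma=2F_0'(0)\in(0,\infty)$.
\end{itemize}
The matrix $\Sigma$ is positive definite, and the laws of $s_i$ and $\epsilon_i$
do not depend on $n$. Model A1 contains the multivariate $t$ laws and the normal
law, for which $\gamma=1$. All limits are taken under
\begin{itemize}
\item[A3.] $p\to\infty$ and $\delta=\sqrt{p/n}\to0$.
\end{itemize}
Errors are measured by $\|\Sigma^{-1/2}(\theta-\theta_0)\|$ under A1 and by
$\|\Sigma^{1/2}(\theta-\theta_0)\|$ under A2. By equivariance we take $\theta_0=0$
and $\Sigma=I$.

\section{Maximum bias in finite samples}

We use the finite-sample $\varepsilon$-contamination of Donoho and Huber (1983)
and Donoho and Gasko (1992). To the sample we add $m$ arbitrary observations,
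which may depend on it, and we put $\varepsilon=m/(n+m)$. Define
\[
B_{n,m}=\sup\|\hat\theta\|,\qquad B_{n,m}(v)=\sup|v^t\hat\theta| ,
\]
where $v$ is a nonrandom unit vector and the suprema are over the added
observations and over all deepest fits $\hat\theta$ of the enlarged sample.

The symbol $D_n$ will always refer to the clean sample. If $\tilde D$ is the depth
in the enlarged sample, with counts still divided by $n$, then
$D_n\le\tilde D\le D_n+m/n$. Hence every $\hat\theta$ satisfies
\begin{equation}\label{region}
D_n(\hat\theta)\ge\sup D_n-m/n .
\end{equation}
Near the origin the depth is governed by the process
\[
G_n(u)=\sqrt{2\pi}\,\delta^{-1}\{1/2-N_n(0,u)\}.
\]
In both models $N_n(0,u)$ is the proportion of $n$ standard normal vectors $Z_i$
with $u^tZ_i\ge0$; under A2 take $Z_i=\operatorname{sign}(\epsilon_i)X_i$. So
$G_n$ is centered and has covariance $p^{-1}\arcsin(u^tu')$.

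\begin{lemma}\label{local}
Assume A1 or A2, and A3. For every $C>0$,
\begin{enumerate}
\item[(i)] $N_n(\delta h/\gamma,u)=\frac12-\frac{\delta}{\sqrt{2\pi}}
\{G_n(u)+u^th+o_P(1)\}$, uniformly in $u\in\Sp$ and $\|h\|\le C$;
\item[(ii)] $\sup\{\|\theta\|:D_n(\theta)\ge\sup D_n-C\delta\}=O_P(\delta)$.
\end{enumerate}
\end{lemma}

\section{Maximum bias for the deepest fits}

\subsection{The limiting curves}

Put $\xi(q)=\arcsin q$, so that $\xi'(q)=(1-q^2)^{-1/2}$ and
$\xi''(q)=q(1-q^2)^{-3/2}$. Let $\mathcal C$ be the set of continuous,
nonincreasing, concave functions $\phi:[0,1]\to[0,\infty)$ with $\phi(0)>0$. For
$0\le q\le1$, with $q_0=1/\sqrt2$, define
\begin{equation}\label{TU}
T(q)=\inf_{\phi\in\mathcal C}\frac12\int_q^1\Big(\xi''\phi+\frac1\phi\Big),
\qquad
U(q)=\begin{cases}\sqrt{q\,\xi'(q)},&q\le q_0,\\[2pt]
1+\int_{q_0}^q\sqrt{\xi''},&q\ge q_0 .\end{cases}
\end{equation}
The function $\bar U(a)=U(a^2)$ is continuously differentiable on $[0,1)$, with
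$\bar U'\ge1=\bar U'(0)$. The two maximum bias curves will be
\begin{equation}\label{curves}
\begin{aligned}
\rho(t)&=\inf_{0<a\le1}\frac{\sqrt{2\pi}\,t+T(0)-T(a^2)+U(a^2)}{a},\\
\lambda(t)&=\inf_{0<a\le1}\frac{\sqrt{2\pi}\,t+T(0)-T(a^2)}{a}.
\end{aligned}
\end{equation}

Call $\zeta(q)=\sum_{k\ge1}c_kq^k$ \emph{admissible} if all $c_k\ge0$ and
$\|\zeta\|=\sum c_kk^{1/4}<\infty$. The function $\xi$ is admissible, since its
coefficients are $O(k^{-3/2})$. For admissible $\zeta$ put
\[
H_\zeta(x)=\frac1{\sqrt p}\sum_{k\ge1}\sqrt{c_k}\,\langle g_k,x^{\otimes k}\rangle,
\qquad
\GS(\zeta)=\inf_{\phi\in\mathcal C}\frac12\Big\{\zeta'(0)\phi(0)
+\int_0^1\Big(\zeta''\phi+\frac1\phi\Big)\Big\},
\]
where $\|x\|\le1$ and the tensors $g_k$ have independent standard normal entries.
The covariance of $H_\zeta$ is $p^{-1}\zeta(x^tx')$. The Parisi formula, recalled
in the Appendix, says that $\max_{\Sp}H_\zeta\to\GS(\zeta)$. We write $H=H_\xi$;
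this is the Gaussian counterpart of $G_n$.

\begin{lemma}\label{calculus}
\begin{enumerate}
\item[(i)] For $q<1$ the infimum $T(q)$ is attained, and the minimizer is unique
on $[q,1]$. Its value $\chi(q)$ at the point $q$ is positive and continuous in
$q\in[0,1)$, and $\xi''(q)\chi(q)^2\le1$.
\item[(ii)] $T$ is continuous on $[0,1]$ and $T(0)-T(q)\ge q/\{2\chi(0)\}$. The
ratio of the two sides tends to $1$ as $q\downarrow0$.
\item[(iii)] $T(q)=\int_q^1\sqrt{\xi''}$ for $q\ge q_0$, and
$U(q)=\GS(\xi(q\,\cdot))$ for all $q$. In particular,
$\max_{v\in\Sp}\pm H(av)\to U(a^2)$ in $L^1$.
\end{enumerate}
\end{lemma}

Define
\[
\Psi(r)=\max_{0\le a\le1}\{ra+T(a^2)-U(a^2)\},\qquad
\Lambda(r)=\max_{0\le a\le1}\{ra+T(a^2)\}.
\]
These functions are convex. By Lemma \ref{calculus}(ii),
$\Psi(1)=\Lambda(0)=T(0)$, and both exceed $T(0)$ to the right of these points.
So they are strictly increasing there, and \eqref{curves} is equivalent to
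\begin{equation}\label{inverse}
\Psi(\rho(t))=\Lambda(\lambda(t))=T(0)+\sqrt{2\pi}\,t,
\qquad\rho(t)\ge1,\quad\lambda(t)\ge0 .
\end{equation}

\subsection{The min--max problem}

For a process $X$ on $\Sp$ put $F_X(h)=\sup_u\{X(u)+u^th\}$. By \eqref{region}
and Lemma \ref{local}, we must find the smallest value of $F_{G_n}$ on a sphere of
given radius $r$.

The argument has four steps. First, the maximum of $H$ on the slice $u^tv=a$ is at
least $H(av)+T(a^2)$, simultaneously for all $v$. Since $H(av)$ is at least
$-U(a^2)$ in the limit, this gives the lower bound $\Psi(r)$. Second, if the
gradient of $H$ at $av$ is parallel to $v$, a suitable linear term makes this
slice the highest one. Third, an approximate minimizer $v$ of $H(av)$ has both
properties that we need, and choosing it does not raise the other slices too much.
Finally we pass from $H$ to $G_n$.

\begin{lemma}\label{valleys}
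Let $\zeta$ be admissible with $\zeta'(0)=0$. For every fixed $K$,
\[
\liminf_{p\to\infty}E\max\Big\{\frac1K\sum_{k=1}^KH_\zeta(w_k):\ w_k\in\Sp,\
|w_k^tw_l|\le\frac1K\text{ for }k\ne l\Big\}\ge\GS(\zeta).
\]
\end{lemma}

Results of this kind are known; see Auffinger and Chen (2018), Subag (2018) and
Huang and Sellke (2023). We include a short proof for completeness.

\begin{lemma}\label{lower}
Fix $a\in[0,1)$ and $\eta>0$. With probability tending to one, for all
$v,z\in\Sp$ there is $u\in\Sp$ such that
\[
u^tv=a,\qquad|(u-av)^tz|\le\eta,\qquad H(u)\ge H(av)+T(a^2)-\eta .
\]
\end{lemma}

Let $e_1$ be the first coordinate vector, and let $\nabla_\perp$ be the gradient
with its first coordinate set to zero. For $0<a<1$ put
\[
\kappa(a)=a\Big\{\xi''(a^2)\chi(a^2)+\frac1{\chi(a^2)}\Big\}
\ge2a\sqrt{\xi''(a^2)} .
\]
This function is continuous, with $\kappa(0+)=0$ and $\kappa(1-)=\infty$.

\begin{lemma}\label{tangent}
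For $0<a<1$,
\[
\limsup_{p\to\infty}E\max_{u\in\Sp}
\{H(u)-u^t\nabla_\perp H(ae_1)+\kappa(a)|u_1|\}\le T(a^2)+a\kappa(a).
\]
\end{lemma}

\begin{lemma}\label{upper}
For $0<a<1$ and $r=\kappa(a)+\bar U'(a)$,
\[
\limsup_{p\to\infty}E\min_{v\in\Sp}F_H(rv)\le ra+T(a^2)-U(a^2).
\]
\end{lemma}

\begin{lemma}\label{minmax}
Assume A3 and let $X$ be $H$ or $G_n$. The following hold in probability, for
every sufficiently large constant $C$, which may depend on $r$.
\begin{enumerate}
\item[(i)] For $r>1$, $\inf\{F_X(h):r\le\|h\|\le C\}\to\Psi(r)$.
\item[(ii)] For $r>0$ and nonrandom $v\in\Sp$,
$\inf\{F_X(h):v^th\ge r,\ \|h\|\le C\}\to\Lambda(r)$.
\item[(iii)] For $r<1$ there is $c>0$ such that
$\inf\{F_X(h):\|h\|\le r\}\ge T(0)+c-o_P(1)$.
\item[(iv)] $\inf_{v,z\in\mathbb R^p}\sup\{X(u):u\in\Sp,\ u^tv=u^tz=0\}
\ge T(0)-o_P(1)$.
\end{enumerate}
\end{lemma}

We can now state the main result.

\begin{theorem}\label{main}
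Assume A1 or A2, and A3. If $\varepsilon\sqrt{n/p}\to t\in[0,\infty)$, then, in
probability,
\[
\gamma\sqrt{n/p}\;B_{n,m}\to\rho(t)\qquad\text{and}\qquad
\gamma\sqrt{n/p}\;B_{n,m}(v)\to\lambda(t)
\]
for every nonrandom sequence of unit vectors $v$. Each limit is attained by $m$
copies of a single observation, which depends on the sample, whichever deepest fit
is selected. Moreover,
\begin{equation}\label{maxdepth}
\sup D_n=\frac12-\frac{T(0)+o_P(1)}{\sqrt{2\pi}}\sqrt{\frac pn}.
\end{equation}
\end{theorem}

\begin{remark}
By Lemmas \ref{upper} and \ref{minmax}(i), the maximum that defines $\Psi(r)$ is
attained at any $a$ with $r=\kappa(a)+\bar U'(a)$. Hence the upper part of the
curve has the parametric form
\[
\rho=\frac{4q}{(1-q^2)^{3/4}},\qquad
\sqrt{2\pi}\,t=\sqrt q\,\rho+2\int_q^1\sqrt{\xi''}-U(1)-T(0),\qquad q_0\le q<1,
\]
where $U(1)=1+\{\pi+2\log(1+\sqrt2)\}/(2\sqrt2)$. Numerically, $U(1)\approx2.73$,
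$T(0)\approx2.23$ and $\chi(0)\approx2.41$, and $q=q_0$ corresponds to
$t\approx1$. The decimals in this paper are for illustration and are not used in
the proofs.
\end{remark}

\section{Maximum bias and error bounds}

For Tukey's median at the normal model, the error without outliers is asymptotic
to $\sqrt{p/n}$, as it is for the sample mean, and
$B(\varepsilon)\sim\sqrt{2\pi}\,\varepsilon$ near zero. Adding the two would give
the curve $1+\sqrt{2\pi}\,t$. The true curve lies strictly above it.

\begin{corollary}\label{ends}
We have $\rho(0)=1$, $\lambda(0)=0$, and $\rho(t)>1+\sqrt{2\pi}\,t$ for $t>0$. As
$t\downarrow0$,
\[
\rho(t)-1\sim\lambda(t)\sim\{2\sqrt{2\pi}\,t/\chi(0)\}^{1/2}.
\]
As $t\to\infty$, $\rho(t)-\sqrt{2\pi}\,t\to T(0)+U(1)$ and
$\lambda(t)-\sqrt{2\pi}\,t\to T(0)$.
\end{corollary}

Thus the population curve has a finite slope at zero, which is the contamination
sensitivity, while both limiting finite-sample curves have infinite slope there.
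Table \ref{tab} compares the three curves.

\begin{table}[ht]
\centering
\begin{tabular}{lrrrrrr}
\hline
$t$&0&0.25&0.5&1&2&5\\ \hline
Population bias, $\sqrt{2\pi}\,t$&0&0.63&1.25&2.51&5.01&12.53\\
One contrast, $\lambda(t)$&0&1.26&2.08&3.53&6.23&13.98\\
Whole vector, $\rho(t)$&1&2.33&3.20&4.76&7.61&15.61\\ \hline
\end{tabular}
\caption{Maximum bias of Tukey's median at the normal model for
$\varepsilon=t\sqrt{p/n}$, in units of $\sqrt{p/n}$, evaluated from
\eqref{curves}.}
\label{tab}
\end{table}

For larger $\varepsilon$ the leading term is $B(\varepsilon)$, and we can identify
the dispersion term that Adrover and Ruiz (2025) bounded. For $s\ge0$ let
\[
\zeta_s(q)=\int_0^q\frac{\exp\{s^2x/(1+x)\}}{\sqrt{1-x^2}}\,dx,
\qquad
V(\varepsilon)=T(0)\,e^{B(\varepsilon)^2/2}+\GS(\zeta_{B(\varepsilon)}).
\]

\begin{theorem}\label{fixed}
Consider Tukey's median at the normal model, under A3. If
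$\varepsilon\to\varepsilon_0\in[0,1/3)$ and $\varepsilon\sqrt{n/p}\to\infty$, then
\[
B_{n,m}=B(\varepsilon)+\{V(\varepsilon_0)+o_P(1)\}\sqrt{p/n}.
\]
\end{theorem}

Since $V(0)=T(0)+U(1)$, the two theorems agree where their ranges meet. Together
they determine the maximum bias of Tukey's median at the normal model up to
$o_P(\sqrt{p/n})$ for all $\varepsilon\le\varepsilon'<1/3$.

\begin{remark}
In Huber's model the outliers are drawn independently of the clean observations.
By conditioning on which observations are outliers, Theorem \ref{main} gives the
upper bound $\{\rho(t)/\gamma+o_P(1)\}\sqrt{p/n}$, uniformly in the contaminating
distribution. We do not claim that the bound is attained in that model.
\end{remark}

\begin{remark}
Minsker and Shen (2024) ask whether the Euclidean error of Tukey's median under
adversarial contamination has order
$\sqrt{\operatorname{tr}(\Sigma)/n}+\varepsilon\|\Sigma\|^{1/2}$. It does not. For
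$\Sigma=\operatorname{diag}(1,1/p,\dots,1/p)$ this quantity is
$\{t+o(1)\}\delta$, while the first coordinate alone can have error
$\{\lambda(t)+o_P(1)\}\delta$, and $\lambda(t)/t\to\infty$ as $t\downarrow0$.
\end{remark}

\section{Concluding remarks}

In high dimension, and in the models considered here, the maximum bias curve and
the sampling error of a depth estimator are the two ends of a single computable
curve. The same curve serves for location and regression.

Three questions remain open. Our proofs give no rate of convergence in $p$. The
exact worst case over contaminations that are independent of the sample may be
smaller than $\rho(t)$. Finally, we have not treated the deepest scatter matrix or
regression with several responses. For scatter the fit has order $p^2$ free
parameters, enough to alter the quadratic part of the process on a slice, so
Lemma \ref{lower} would have to be replaced.

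\appendix
\section*{Appendix}
\section{Proofs}

The letter $C$ denotes constants that do not depend on $n$ or $p$.

\subsection{Auxiliary results}

\noindent\textbf{Empirical processes.} For a class of sets of
Vapnik--Chervonenkis dimension $O(p)$ we have $E\sup|P_n-P|\le C\delta$ and, for
$0<r\le1$,
\begin{equation}\label{vc}
E\sup_{P(A\triangle A')\le r}|(P_n-P)(A)-(P_n-P)(A')|
\le C\{\delta\sqrt{r\log(e/r)}+\delta^2\log(e/r)\};
\end{equation}
see Koltchinskii (2011, Theorem 3.12). This applies to the halfspaces and double
wedges that define $N_n$.

\medskip
\noindent\textbf{Gaussian processes.} Let $\omega(r)$ be the modulus of
continuity of $H_\zeta$ on the unit ball. The variance of $H_\zeta(x)-H_\zeta(x')$
is at most
$p^{-1}\sum c_k\min(4,k^2\|x-x'\|^2)\le4p^{-1}\|\zeta\|\,\|x-x'\|^{1/4}$. So
Dudley's bound gives
\begin{equation}\label{dudley}
E\omega(r)\le C\|\zeta\|^{1/2}r^{1/9},\qquad E\sup|H_\zeta|\le C\|\zeta\|^{1/2}.
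\end{equation}
Suppose $Y$ is formed from centered jointly Gaussian variables of variance at most
$\sigma^2$ by adding constants and taking suprema and infima. Then
\begin{equation}\label{conc}
P(|Y-EY|>\eta)\le2\exp\{-\eta^2/(2\sigma^2)\}.
\end{equation}
In particular, all the Gaussian maxima and min--max values below differ from their
means by $o(1)$ in $L^2$.

For a continuous function $f$ on $\Sp$, the Gibbs measure of $f$ has density
proportional to $e^{\beta pf}$ with respect to the uniform law. We write
$\langle\cdot\rangle$ for averages under it. A cap of radius $r\le1$ has uniform
measure at least $(r/3)^p$. Hence, if $\omega_f$ is the modulus of continuity of
$f$,
\begin{equation}\label{gibbs}
\langle f\rangle\ge\frac1{\beta p}\log\int e^{\beta pf}
\ge\max f-\omega_f(r)-\frac{\log(3/r)}\beta .
\end{equation}

\medskip
\noindent\textbf{The Parisi formula.} For admissible $\zeta$,
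\begin{equation}\label{parisi}
E\max_{\Sp}H_\zeta\to\GS(\zeta).
\end{equation}
For polynomials this is Theorem 1 of Chen and Sen (2017), in the form (1.2.3) of
Jagannath and Tobasco (2017). Their external field is deterministic, of strength
$\sqrt{c_1}$. Ours is equivalent to it, by rotation invariance and
$\|g_1\|/\sqrt p\to1$.

The general case follows by truncation. The left side is controlled by
\eqref{dudley}. The functional $\GS$ is monotone in the coefficients, and it is
subadditive, as one sees by using $\min(\phi_1,\phi_2)$. It also satisfies
$\GS(\zeta)\le C\|\zeta\|^{1/2}$, as one sees by using multiples of $(1-s)^{3/4}$.

\medskip
\noindent\textbf{Slices.} Let $|x|<1$ and $u=xe_1+\sqrt{1-x^2}\,w$, with $w$ a unit
vector orthogonal to $e_1$. Sort the entries of the tensors according to whether
none, one, or at least two of their indices differ from $1$. This gives a sum of
three independent terms,
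\begin{equation}\label{slice}
H(u)=H(xe_1)+\sqrt{1-x^2}\;w^t\nabla_\perp H(xe_1)+W_x(w).
\end{equation}
The process $W_x$ is independent of all the vectors $\nabla_\perp H(ye_1)$. Its
covariance is $p^{-1}\xi_x(w^tw')$, where
\[
\xi_x(R)=\xi(x^2+(1-x^2)R)-\xi(x^2)-(1-x^2)\xi'(x^2)R
\]
is admissible and has no linear term. The $p-1$ nonzero coordinates of
$\nabla_\perp H(ye_1)$ are independent processes in $y$, with covariance
$p^{-1}\xi'(yy')$. Substituting $s=x^2+(1-x^2)R$ and rescaling $\phi$ by $1-x^2$,
we get for $\sigma^2\ge0$
\begin{equation}\label{sliceGS}
\GS\big(\xi_x(R)+(1-x^2)\sigma^2R\big)=\inf_{\phi\in\mathcal C}\frac12
\Big\{\sigma^2\phi(x^2)+\int_{x^2}^1\Big(\xi''\phi+\frac1\phi\Big)\Big\}.
\end{equation}
In particular $\GS(\xi_x)=T(x^2)$.

\medskip
\noindent\textbf{Log-concave densities.} Let $g$ be a standard normal vector of
finite dimension, and let $\tilde g$ have a log-concave density with respect to
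the law of $g$. Harg\'e (2004) proved that
\begin{equation}\label{harge}
E\,\Theta(\tilde g-E\tilde g)\le E\,\Theta(g)\qquad\text{for every convex }\Theta .
\end{equation}
By the theorem of Pr\'ekopa (1973), an orthogonal projection of $\tilde g$ again
has a log-concave density with respect to the standard normal law.

\subsection{Proofs in Section 3}

\noindent\textbf{Proof of Lemma \ref{local}.} The mean of $N_n(\theta,u)$ is
\[
1-E\Phi(u^t\theta/s_1)\ \text{ under A1},\qquad
\tfrac12-E[\operatorname{sign}(u^tX_1)\{F_0(\theta^tX_1)-\tfrac12\}]\
\text{ under A2}.
\]
By dominated convergence, both equal
$1/2-\gamma u^t\theta/\sqrt{2\pi}+o(\|\theta\|)$, uniformly in $u$ and $p$. The
symmetric difference of the sets that define $N_n(\theta,u)$ and $N_n(0,u)$ has
probability tending to zero with $\|\theta\|$, also uniformly. So \eqref{vc} gives
(i).

For $u=\theta/\|\theta\|$ the mean is nonincreasing in $\|\theta\|$. Hence it is
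at most $1/2-c\min(\|\theta\|,1)$ for some $c>0$. Therefore
$D_n(\theta)\le1/2-c\min(\|\theta\|,1)+O_P(\delta)$ uniformly in $\theta$, while
$D_n(0)\ge1/2-O_P(\delta)$. This gives (ii). $\hfill\square$

\subsection{Proofs in Section 4}

\noindent\textbf{Proof of Lemma \ref{calculus}.} Write $J_q(\phi)$ for the
functional in \eqref{TU}.

(i) Replacing $\phi$ by $\min\{\phi,\phi(q)\}$, we may restrict the infimum to the
set $\mathcal C_q$ of functions in $\mathcal C$ that are constant on $[0,q]$. The
function $T$ is bounded, and it is upper semicontinuous on $[0,1)$ as an infimum
of continuous functions.

Let $q_j\to q<1$ and $\phi_j\in\mathcal C_{q_j}$ with
$J_{q_j}(\phi_j)-T(q_j)\to0$. Since $(1-s)\phi_j(0)\le\phi_j(s)\le\phi_j(0)$, the
values $\phi_j(0)$ stay away from $0$ and $\infty$. By Helly's theorem and the
same inequalities, every subsequence has a further subsequence that converges on
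$[0,1)$ to some $\phi\in\mathcal C_q$. Along it, Fatou's lemma gives
\[
J_q(\phi)\le\liminf T(q_j)\le\limsup T(q_j)\le T(q).
\]
So $\phi$ is a minimizer, and it is unique by strict convexity. This proves
existence, and the continuity of $T$ and $\chi$ on $[0,1)$.

For $s\ge q>0$ the map $y\mapsto\xi''(s)y+1/y$ is increasing on
$y\ge\xi''(q)^{-1/2}$. Truncating the minimizer at that level therefore cannot
increase $J_q$. By uniqueness, $\xi''(q)\chi(q)^2\le1$.

(ii) Using the minimizer of $J_0$ in $J_q$, and the minimizer of $J_q$ in $J_0$,
we get
\[
\frac q{2\chi(0)}\le T(0)-T(q)\le\frac q{2\chi(q)}+\frac{\{\xi'(q)-1\}\chi(q)}2 .
\]
The last term is $O(q^2)$. Continuity of $T$ at $1$ follows from (iii).

(iii) The function $f=(\xi'')^{-1/2}$ is decreasing and satisfies
$f''/f=\frac34\{s^{-2}-s^2(1-s^2)^{-2}\}$. So it is concave on $[q_0,1]$. It
minimizes the integrand pointwise, which gives the formula for $T$.

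By a change of variables, $\GS(\xi(q\,\cdot))$ is the infimum of
$\frac12\{\phi(0)+\int_0^q(\xi''\phi+1/\phi)\}$ over nonnegative, nonincreasing,
concave $\phi$ on $[0,q]$. Let $b=\min(q,q_0)$. As $\xi'(s)/s$ decreases on
$(0,q_0]$,
\[
\phi(0)+\int_0^b\xi''\phi=\xi'(b)\phi(b)-\int_0^b\xi'\,d\phi
\ge\frac{\xi'(b)}b\int_0^b\phi .
\]
By the inequality of the arithmetic and geometric means, the infimum is at least
$\sqrt{b\xi'(b)}+\int_b^q\sqrt{\xi''}=U(q)$. Equality holds for the function equal
to $\sqrt{b/\xi'(b)}$ on $[0,b]$ and to $f$ on $(b,q]$. This function is
continuous and concave, because $\sqrt{q_0/\xi'(q_0)}=f(q_0)=1/\sqrt2$. The last
assertion follows from \eqref{parisi} and \eqref{conc}. $\hfill\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{valleys}.} We follow the method of Chatterjee
(2009), which uses an interpolation due to Lata{\l}a. By truncation we may assume
that $\zeta$ is a nonzero polynomial.

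Fix $\beta$. Take two copies of $H_\zeta$ whose tensor entries have correlation
$s$. Draw $w^1,w^2$ from the Gibbs measure of the first copy and
$\tilde w^1,\tilde w^2$ from that of the second, independently. Put
$R_{ij}=(w^i)^t\tilde w^j$ and $\psi(s,y)=E\langle\exp(ypR_{11}^2)\rangle$.
Gaussian integration by parts gives
\[
\partial_s\psi=\beta^2p\,E\big\langle e^{ypR_{11}^2}
\{\zeta(R_{11})-\zeta(R_{12})-\zeta(R_{21})+\zeta(R_{22})\}\big\rangle .
\]
We have $|\zeta(R)|\le\zeta(1)R^2$, and the four $R_{ij}$ have the same law. For
$y\ge0$, H\"older's inequality applied to each term of the exponential series
yields $\partial_s\psi\le4\beta^2\zeta(1)\,\partial_y\psi$.

At $s=0$ the vectors $w^1,\tilde w^1$ are independent and uniform, so
$\psi(0,1/4)\le\sqrt2$. Hence $\psi(s_0,1/8)\le\sqrt2$ for all small enough
$s_0>0$, independently of $p$. Thus $Q(s)=E\langle R_{11}^2\rangle$ satisfies
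$Q(s_0)=O(1/p)$.

Expand the matrix $\langle ww^t\rangle$ in Hermite polynomials of the tensor
entries. This shows that $Q(s)=\sum_jb_js^j$ with $b_j\ge0$ and $\sum b_j\le1$. By
H\"older's inequality, $Q(s_0^\vartheta)\le Q(s_0)^\vartheta$ for $0<\vartheta<1$.
So $Q(s)\to0$ for every $s<1$.

Now let $H^k=\sqrt s\,H_\zeta+\sqrt{1-s}\,\tilde H^k$ for $k\le K$, where the
$\tilde H^k$ are independent copies of $H_\zeta$. Draw $w_k$ from the Gibbs
measure of $H^k$. Since $Q(s)\to0$, the $w_k$ satisfy the constraints with
probability tending to one. By Gaussian regression,
$EH_\zeta(w_k)=\sqrt s\,EH^k(w_k)$. As $\sup|H_\zeta|$ is bounded in $L^2$,
\eqref{gibbs} shows that the lower limit in the lemma is at least
\[
\sqrt s\,\{\GS(\zeta)-Cr^{1/9}-\beta^{-1}\log(3/r)\}.
\]
Let $s\uparrow1$, then $\beta\to\infty$, then $r\downarrow0$. $\hfill\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{lower}.} It is enough to prove the last
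inequality with $6\eta$ in place of $\eta$. Choose $r$ and $C$ so that
$\omega(r)\le\eta$ and $\sup|H|\le C$ with probability tending to one. Put
$b=\sqrt{1-a^2}$ and
\[
Y_v=\max\frac1K\sum_{k=1}^K\{H(av+bw_k)-H(av)\},
\]
where the maximum is over unit vectors $w_k\perp v$ with $|w_k^tw_l|\le1/K$ for
$k\ne l$. The Gram matrix of such vectors has norm at most $2$, and their average
has squared norm at most $2/K$.

By \eqref{slice}, \eqref{sliceGS} and Lemma \ref{valleys},
\[
EY_v\ge T(a^2)-\{2\xi'(a^2)/K\}^{1/2}-o(1)\ge T(a^2)-2\eta
\]
for large $K$ and $p$. Since $|\xi(a^2+b^2R)-\xi(a^2)|\le\xi(1)|R|$, each average
in the definition of $Y_v$ has variance at most $\pi/(Kp)$. By \eqref{conc},
\[
P\{Y_v<T(a^2)-3\eta\}\le2\exp\{-\eta^2Kp/(2\pi)\}.
\]
For large $K$ we can take a union bound over an $r$-net of $\Sp$ with at most
$(3/r)^p$ points. Every $v$ is the image of a point of the net under a rotation
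that moves each point of the ball by at most $r$. So, with probability tending to
one, $Y_v\ge T(a^2)-5\eta$ for all $v$.

Given $v$ and $z$, take vectors $w_k$ that attain $Y_v$. At most $2/\eta^2$ of
them have $|w_k^tz|>\eta$. The terms of the average are bounded by $2C$, so for
large $K$ removing these vectors changes it by at most $\eta$. One of the
remaining points $u=av+bw_k$ has the required properties. $\hfill\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{tangent}.} Write $q=a^2$, $\chi=\chi(q)$,
$\kappa=\kappa(a)$ and $d=\xi''(q)$. Let $\phi\in\mathcal C_q$ be the minimizer of
$J_q$. For $0\le x<1$ put
\[
\sigma^2(x)=\xi'(x^2)-2\xi'(ax)+\xi'(q),\qquad
L(x)=\tfrac12\sigma^2(x)\phi(x^2)+J_{x^2}(\phi).
\]
Because $\xi'$ is even, the nonzero coordinates of
$\nabla_\perp H(\pm xe_1)-\nabla_\perp H(ae_1)$ have variance $\sigma^2(x)/p$.
Also $H(\pm xe_1)\to0$. By \eqref{parisi}--\eqref{sliceGS}, the maximum of
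$H(u)-u^t\nabla_\perp H(ae_1)$ on either slice $u_1=\pm x$ converges in $L^1$ to a
limit that is at most $L(x)$. By \eqref{dudley}, finitely many slices approximate
the whole sphere. It therefore suffices to prove
\begin{equation}\label{key}
L(x)\le T(q)-\kappa(x-a),\qquad0\le x<1 .
\end{equation}

Let $x\le a$. Then $\phi=\chi$ on $[x^2,q]$, and the convexity of $\xi'$ gives
\[
L(x)-T(q)=\chi\{\xi'(q)-\xi'(ax)\}+\frac{q-x^2}{2\chi}
\le a(a-x)\Big(d\chi+\frac1\chi\Big)=\kappa(a-x).
\]

Let $x>a$ and put $\phi_x=\phi(x^2)$. Since $d\chi^2\le1$, the map
$y\mapsto dy+1/y$ decreases on $(0,\chi]$. Hence $d\phi+1/\phi\ge\kappa/a$ on
$[q,x^2]$. On this interval we also have $\xi''\ge d$ and $\phi\ge\phi_x$.
Therefore
\begin{align*}
2\{T(q)-L(x)\}
&=\int_q^{x^2}\Big\{\xi''\cdot(\phi-\phi_x)+\frac1\phi\Big\}
+2\phi_x\{\xi'(ax)-\xi'(q)\}\\
&\ge(x^2-q)\Big(\frac\kappa a-d\phi_x\Big)+2\phi_x\,d\,a(x-a)\\
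&=2\kappa(x-a)+(x-a)^2\Big(\frac\kappa a-d\phi_x\Big)\ \ge\ 2\kappa(x-a).
\end{align*}
This proves \eqref{key}. $\hfill\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{upper}.} Write $q=a^2$ and
$\kappa=\kappa(a)$. By \eqref{dudley} we may replace $H$ by its truncation
$\hat H$ at degree $p$, with covariance function $\hat\xi(s)=\sum_{k\le p}c_ks^k$.
Then $\hat H$ is a linear function of a finite-dimensional standard normal vector
$g$. Let $\beta=p^{1/4}$. Given $g$, draw $v$ from the Gibbs measure of $-f$,
where $f(v)=\hat H(av)$.

\smallskip
\emph{Step 1: the conditional law.} Let $\nu$ be the law whose density with
respect to the standard normal law of $g$ is
\[
e^{-\beta p\hat H(ae_1)}\Big/\int_{\Sp}e^{-\beta p\hat H(aw)}\,dw .
\]
It is the conditional law of $g$ given $v=e_1$. If $\Theta(g,v)$ is invariant
under simultaneous rotations of $g$ and $v$, then
$E\,\Theta(g,v)=E_\nu\Theta(g,e_1)$. In particular,
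\begin{equation}\label{planted}
E\min_{w\in\Sp}F_{\hat H}(rw)\le E_\nu\max_u\{\hat H(u)+ru_1\}.
\end{equation}
The density is log-concave in $g$, since the logarithm of its numerator is linear
and that of its denominator is convex. The law $\nu$ is invariant under orthogonal
maps that fix $e_1$.

\smallskip
\emph{Step 2: the conditional mean.} Let $g\sim\nu$, draw $v'$ from the same Gibbs
measure, and put $R=v'_1$. Gaussian integration by parts gives, for $\|y\|\le1$,
\begin{equation}\label{mean}
E_\nu\hat H(y)=-\beta E\{\hat\xi(ay_1)-\hat\xi(a\,y^tv')\}.
\end{equation}
By invariance, $E|y^tv'-y_1R|\le(p-1)^{-1/2}$. So
$E_\nu\hat H(y)=-M(y_1)+o(1)$ uniformly in $y$, where
\[
M(x)=-E\hat H(xv)=\sum_{k\le p}\alpha_kx^k,\qquad
\alpha_k=\beta c_ka^kE(1-R^k)\ge0 .
\]
The function $M$ is odd, and it is convex on $[0,1]$. Lemma \ref{calculus}(iii)
gives $\limsup M(x)\le\bar U(x)$ for $0\le x\le1$. Together with \eqref{gibbs} it
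gives $M(a)\to\bar U(a)$. Comparing difference quotients on both sides of $a$, we
get $M'(a)\to\bar U'(a)$.

Put $\ell=a\bar U'(a)-\bar U(a)$. It is nonnegative, being the limit of
$aM'(a)-M(a)$. We claim that, uniformly in $x\in[-1,1]$,
\begin{equation}\label{meanbound}
-M(x)+rx\le\ell+\kappa|x|+o(1).
\end{equation}
For $x\ge0$ this holds because $M$ lies above its tangent at $a$ and
$r=\kappa+\bar U'(a)$.

For $x<0$, note that $1-R^k\le k(1-R)$ and $\alpha_1=-E(g_1^tv)/\sqrt p\le1$.
Hence $\alpha_k\le kc_ka^{k-1}$, and
\[
M(1)\le\xi'(a)=(1-q)^{-1/2}\le1+q(1-q)^{-1/2}\le1+4q(1-q^2)^{-3/4}
\le1+2\kappa\le r+\kappa .
\]
So $-M(x)+rx\le\{M(1)-r\}|x|\le\kappa|x|$, and \eqref{meanbound} is proved.

\smallskip
\emph{Step 3: the gradient is small.} Let $Y=\nabla_\perp\hat H(ae_1)$. Let
$\nabla$ and $\Delta$ be the gradient and Laplacian on the sphere, so that
$\nabla f(e_1)=aY$. Integration by parts on the sphere gives
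$\beta p\langle\|\nabla f\|^2\rangle=\langle\Delta f\rangle$. We compute
$E_\nu\Delta f(e_1)$ from \eqref{mean} and obtain
\begin{align*}
\beta p\,q\,E_\nu\|Y\|^2
&=\beta(p-1)q\,E\{\hat\xi'(q)-R\hat\xi'(qR)\}
+\beta q^2E\{(1-R^2)\hat\xi''(qR)\}\\
&=(p-1)\,aM'(a)+O(\beta).
\end{align*}
Since $M'(a)$ is bounded, $E_\nu\|Y\|^2\to0$.

\smallskip
\emph{Step 4: comparison with the Gaussian law.} The coordinates of $Y$ are linear
forms in $g$. Let $g^\circ$ be the orthogonal projection of $g$ on their common
kernel, and let $H^\circ$ be the process $\hat H$ built from $g^\circ$. By
Gaussian regression,
\[
\hat H(u)=H^\circ(u)+\frac{\hat\xi'(au_1)}{\hat\xi'(q)}\,u^tY .
\]
This is a linear identity in $g$, so it also holds under $\nu$. The ratio in it is
at most $\xi'(a)$. By Step 3, $E_\nu\sup|\hat H-H^\circ|\to0$. Together with
\eqref{meanbound} this gives
\[
E_\nu\max_u\{\hat H(u)+ru_1\}\le\ell+
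E_\nu\max_u\{H^\circ(u)-E_\nu H^\circ(u)+\kappa|u_1|\}+o(1).
\]
The last maximum is a convex function of $g^\circ-E_\nu g^\circ$. By Step 1,
Pr\'ekopa's theorem and \eqref{harge}, its mean is at most
$E\max_u\{H^\circ(u)+\kappa|u_1|\}$, computed under the standard normal law.

Under that law, $H^\circ(u)$ is the conditional expectation of
$H(u)-u^t\nabla_\perp H(ae_1)$ given $g^\circ$. By Jensen's inequality and Lemma
\ref{tangent}, the right side of \eqref{planted} is therefore at most
\[
\ell+T(q)+a\kappa+o(1)=ra+T(q)-U(q)+o(1).\qquad\square
\]

\medskip
\noindent\textbf{Proof of Lemma \ref{minmax}.} We first take $X=H$. By continuity,
the maxima that define $\Psi$ and $\Lambda$ are suprema over $a<1$.

(i) Fix $a<1$. Lemma \ref{lower} with $v=h/\|h\|$ and Lemma \ref{calculus}(iii)
give $F_H(h)\ge ra+T(a^2)-U(a^2)-o_P(1)$, uniformly in $\|h\|\ge r$. This is the
lower bound. The continuous function $\kappa+\bar U'$ has limits $1$ and $\infty$
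at the ends of $(0,1)$, so it takes the value $r$. Lemma \ref{upper} and
\eqref{conc} then give the upper bound.

(ii) Take $v=e_1$. Since $H(ae_1)\to0$, Lemma \ref{lower} with $z=h/\|h\|$ gives
the lower bound. For the upper bound choose $a$ with $\kappa(a)=r$ and
$h=re_1-\nabla_\perp H(ae_1)$. Then $\|h\|^2\to r^2+\xi'(a^2)$, and Lemma
\ref{tangent} gives $F_H(h)\le ra+T(a^2)+o_P(1)$.

(iii) Apply Lemma \ref{lower} with $z=h/\|h\|$ and with $v$ a maximizer of
$H(av)$. This gives $F_H(h)\ge U(a^2)+T(a^2)-ra-o_P(1)$. For small $a$ the
constant on the right exceeds $T(0)$, because $U(a^2)\ge a$ and
$T(a^2)=T(0)-O(a^2)$.

(iv) We may assume that $v,z$ are orthonormal. Lemma \ref{lower} with $a=0$ gives
a point $u$ with $H(u)\ge T(0)-\eta$, within distance $2\eta$ of a unit vector
orthogonal to $v$ and $z$. Use \eqref{dudley} and let $\eta\downarrow0$.

\smallskip
We now pass to $G_n$ by Lindeberg's method, as in Chatterjee (2006). Each of the
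four quantities has the form $\inf_i\sup_{u\in A_i}\{X(u)+u^th_i\}$, where $i$ is
a bounded vector or an orthonormal pair. Restrict $i$ to an $\eta$-net. Replace
$A_i$ by the points of an $\eta$-net of $\Sp$ that lie within $\eta$ of it. By
\eqref{vc} and \eqref{dudley}, for both processes the upper limit of the mean
error tends to zero with $\eta$.

The nets have at most $(C/\eta)^{2p}$ points. So the discretized quantity is
within $C\beta^{-1}\log(C/\eta)$ of $\Theta(X)$, where
\[
\Theta(x)=-\frac1{\beta p}\log\sum_i
\Big[\sum_{u\in A_i}\exp\{\beta p(x_u+u^th_i)\}\Big]^{-1}.
\]
It remains to show that $E\psi(\Theta(G_n))-E\psi(\Theta(H))\to0$ for fixed $\eta$
and $\beta\ge1$, and every $\psi$ with three bounded derivatives.

At a point $x$, let $\pi_i$ be the normalized weights of the outer sum, and let
$\langle\cdot\rangle_i$ denote the average with the normalized weights of the
$i$th inner sum. By differentiation and H\"older's inequality, the third
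derivative of $\psi\circ\Theta$ at $x$ in a direction $y$ is at most
$C(\beta p)^2\sum_i\pi_i\langle|y|^3\rangle_i$ in absolute value. At the point
$x+\vartheta y$, with $0\le\vartheta\le1$, Jensen's inequality bounds the
corresponding sum by
\begin{equation}\label{third}
\sum_{i,j}\pi_i\pi_j\,\langle|y|^3e^{\beta p|y|}\rangle_i\,
\langle e^{2\beta p|y|}\rangle_i\,\langle e^{\beta p|y|}\rangle_j ,
\end{equation}
where the weights are still those at $x$.

The process $G_n$ is a sum of $n$ independent centered vectors whose coordinates
are bounded by $C(np)^{-1/2}$. Replace them one at a time by Gaussian vectors with
the same covariance. At each replacement the Taylor terms of order one and two
cancel in expectation. For either kind of summand $y$, independent of $x$, the
mean of \eqref{third} is $O((np)^{-3/2})$, because
$\beta p(np)^{-1/2}=\beta\delta\to0$. The total error is
$O(n\beta^2p^2(np)^{-3/2})=O(\beta^2\delta)$, which tends to zero.
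$\hfill\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{main}.} Write $F=F_{G_n}$,
$\tau=\sqrt{2\pi}\,t$ and $\hat h=\gamma\hat\theta/\delta$. Note that
$m/(n\delta)\to t$. By \eqref{region} and Lemma \ref{local}(ii), outside an event
of arbitrarily small probability all the possible $\hat h$ lie in a ball
$\|h\|\le C$. On this ball,
\begin{equation}\label{depthF}
D_n(\delta h/\gamma)=\frac12-\frac\delta{\sqrt{2\pi}}\{F(h)+o_P(1)\}.
\end{equation}
Lemma \ref{minmax}(iv) gives $\inf F\ge T(0)-o_P(1)$, and part (i) with
$r\downarrow1$ gives the reverse inequality. This proves \eqref{maxdepth}.

\emph{Upper bounds.} By \eqref{region}, \eqref{maxdepth} and \eqref{depthF}, we
have $F(\hat h)\le T(0)+\tau+o_P(1)$, uniformly over the contaminations and the
deepest fits. By \eqref{inverse} and Lemma \ref{minmax}(i) and (ii), it follows
that $\|\hat h\|\le\rho(t)+o_P(1)$ and $|v^t\hat h|\le\lambda(t)+o_P(1)$. If
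$t=0$, part (iii) also gives $\|\hat h\|\ge1-o_P(1)$, which completes that case.

\emph{Lower bounds for $t>0$.} Let $1<r<\rho(t)$. By Lemma \ref{minmax}(i) there
is a bounded $h^*$ with $\|h^*\|\ge r$ and $F(h^*)\le\Psi(r)+o_P(1)$. Put
$w=h^*/\|h^*\|$. For the contrast, take instead $0<r<\lambda(t)$, obtain $h^*$
from part (ii), and put $w=v$. In both cases $w^th^*\ge r$. By \eqref{inverse},
the fit $\theta^*=\delta h^*/\gamma$ satisfies, for some $c>0$ and with
probability tending to one,
\begin{equation}\label{winner}
D_n(\theta^*)+\frac mn\ge\frac12-\frac\delta{\sqrt{2\pi}}\{T(0)-c\}.
\end{equation}
Add $m$ copies of the point $\theta^*$ in the location model, or of
$(X,y)=(w,w^t\theta^*)$ in the regression model. They are counted for $\theta^*$
in every direction, so $\tilde D(\theta^*)$ is the left side of \eqref{winner}.

Let $\theta$ be a fit with $w^t\theta\ne w^t\theta^*$. Put $z=\theta^*-\theta$ for
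location, and $z=\{w^t(\theta^*-\theta)\}w$ for regression. The added observations
are not counted for $\theta$ in any direction $u'$ with $z^tu'<0$. Every unit
vector $u\perp z$ is a limit of such directions. A clean observation that is not
counted in direction $u$ is not counted in nearby directions either. Hence
\begin{equation}\label{loser}
\tilde D(\theta)\le\inf\{N_n(\theta,u):u\in\Sp,\ u^tz=u^t\theta=0\}.
\end{equation}
For $\|\theta\|\le C\delta/\gamma$, Lemmas \ref{local}(i) and \ref{minmax}(iv)
bound the right side by $1/2-\delta\{T(0)-o_P(1)\}/\sqrt{2\pi}$, uniformly. By
\eqref{winner}, such a $\theta$ is not deepest. So every deepest fit satisfies
$w^t\hat h=w^th^*\ge r$. Letting $r$ increase to $\rho(t)$, or to $\lambda(t)$,
completes the proof. $\hfill\square$

\subsection{Proofs in Section 5}

\noindent\textbf{Proof of Corollary \ref{ends}.} Put $\tau=\sqrt{2\pi}\,t$. We
have $U(a^2)/a\ge1$, and $U(a^2)/a=1+O(a^4)$ near zero. By Lemma
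\ref{calculus}(ii), $\{T(0)-T(a^2)\}/a\ge a/\{2\chi(0)\}$, with asymptotic
equality as $a\downarrow0$. This gives the values at $t=0$ and the bound
\[
\rho(t)-1\ge\lambda(t)\ge\inf_{0<a\le1}\Big\{\frac\tau a+\frac a{2\chi(0)}\Big\}.
\]
For $t>0$ the right side exceeds $\tau$, and it is at least
$\{2\tau/\chi(0)\}^{1/2}$. The choice $a=\{2\chi(0)\tau\}^{1/2}$ in
\eqref{curves} gives the matching upper bound as $t\downarrow0$.

As $t\to\infty$, the choice $a=1$ gives the upper bounds. It also shows that the
minimizing $a$ tends to $1$. The lower bounds then follow from $\tau/a\ge\tau$ and
the continuity of $T$ and $U$. $\hfill\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{fixed}.} Let $s_0=B(\varepsilon_0)$, fix
$y\in\mathbb R$, and put $s=B(\varepsilon)+y\delta$. Then $s\to s_0$ and
$s/\delta\to\infty$. For unit vectors $u,v$,
\[
EN_n(sv,u)=\Phi(-s\,u^tv)\ge\Phi(-s)+s\,\Phi'(s)\|u-v\|^2/2 .
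\]
The empirical fluctuations are uniformly $O_P(\delta)$. So only directions with
$\|u-v\|^2=O_P(\delta/s)=o_P(1)$ matter in $D_n(sv)$. By \eqref{vc}, uniformly in
$v$,
\[
D_n(sv)=\Phi(-s)+\delta\,\Phi'(s_0)\{\tilde G_n(v)+o_P(1)\},\qquad
\tilde G_n(v)=\frac{(P_n-P)\{x:v^tx\ge s_0\}}{\delta\,\Phi'(s_0)} .
\]

The derivative of a bivariate normal orthant probability with respect to the
correlation is the density at the corner. Hence $\tilde G_n$ has covariance
$p^{-1}\zeta_{s_0}(v^tv')$. The coefficients $c_k$ of $\zeta_{s_0}$ are
nonnegative, by the Hermite expansion of an indicator. The bound
$\zeta_{s_0}'(q)\le C(1-q)^{-1/2}$ on $[0,1)$ gives
$\sum_{k\le K}kc_k\le C\sqrt K$, so $\zeta_{s_0}$ is admissible.

The Lindeberg argument of Lemma \ref{minmax}, with a single index $i$, and
\eqref{parisi} give $\sup\tilde G_n\to\GS(\zeta_{s_0})$ in probability. Since
$\Phi(-B(\varepsilon))=1/2-m/n$, we obtain
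\begin{equation}\label{far}
\sup_{\|\theta\|=s}D_n(\theta)+\frac mn=\frac12-\frac{\delta\,T(0)}{\sqrt{2\pi}}
+\delta\,\Phi'(s_0)\{V(\varepsilon_0)-y+o_P(1)\}.
\end{equation}

Let $y>V(\varepsilon_0)$. By \eqref{maxdepth} and \eqref{far}, with probability
tending to one the region defined by \eqref{region} does not meet the sphere of
radius $s$. This region is convex. It contains a deepest point of the clean
sample, whose norm is $O_P(\delta)=o_P(s)$. So it lies inside the sphere, and
$B_{n,m}\le s$.

Let $y<V(\varepsilon_0)$. By \eqref{far}, some $\theta^*$ of norm $s$ satisfies
\eqref{winner} with probability tending to one. Add $m$ copies of $\theta^*$. In
the location model \eqref{loser} holds for every $\theta\ne\theta^*$, and
$N_n(\theta,u)=N_n(0,u)$ when $u^t\theta=0$. Lemma \ref{minmax}(iv) therefore
shows that $\theta^*$ is the only deepest point. Hence $B_{n,m}\ge s$.
$\hfill\square$

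\section*{References}
\begin{list}{}{\leftmargin2em\itemindent-2em\itemsep0pt}
\small
\item Adrover, J. G., Maronna, R. A. and Yohai, V. J. (2002). Relationships
between maximum depth and projection regression estimates. \emph{J. Statist.
Plann. Inference} 105.
\item Adrover, J. G. and Ruiz, M. (2025). Bias robustness of depth estimators in
multivariate settings. arXiv:2505.07383.
\item Auffinger, A. and Chen, W.-K. (2018). On the energy landscape of spherical
spin glasses. \emph{Adv. Math.} 330.
\item Bai, Z.-D. and He, X. (1999). Asymptotic distributions of the maximal depth
estimators for regression and multivariate location. \emph{Ann. Statist.} 27.
\item Chatterjee, S. (2006). A generalization of the Lindeberg principle.
\emph{Ann. Probab.} 34.
\item Chatterjee, S. (2009). Disorder chaos and multiple valleys in spin glasses.
arXiv:0907.3381.
\item Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix
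estimation under Huber's contamination model. \emph{Ann. Statist.} 46.
\item Chen, W.-K. and Sen, A. (2017). Parisi formula, disorder chaos and
fluctuation for the ground state energy in the spherical mixed $p$-spin models.
\emph{Comm. Math. Phys.} 350. arXiv:1512.08492.
\item Chen, Z. and Tyler, D. E. (2002). The influence function and maximum bias of
Tukey's median. \emph{Ann. Statist.} 30.
\item Donoho, D. L. and Gasko, M. (1992). Breakdown properties of location
estimates based on halfspace depth and projected outlyingness. \emph{Ann.
Statist.} 20.
\item Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In
\emph{A Festschrift for Erich L. Lehmann}. Wadsworth.
\item Franz, S. and Parisi, G. (1995). Recipes for metastable states in spin
glasses. \emph{J. Physique I} 5.
\item Gao, C. (2020). Robust regression via multivariate regression depth.
\emph{Bernoulli} 26.
\item Gy\"orgyi, G. and Reimann, P. (1997). Parisi phase in a neuron. \emph{Phys.
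Rev. Lett.} 79.
\item Harg\'e, G. (2004). A convex/log-concave correlation inequality for Gaussian
measure and an application to abstract Wiener spaces. \emph{Probab. Theory Related
Fields} 130.
\item Huang, B. and Sellke, M. (2023). A constructive proof of the spherical
Parisi formula. arXiv:2311.15495.
\item Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann.
Math. Statist.} 35.
\item Jagannath, A. and Tobasco, I. (2017). Low temperature asymptotics of
spherical mean field spin glasses. \emph{Comm. Math. Phys.} 352. arXiv:1602.00657.
\item Koltchinskii, V. (2011). \emph{Oracle Inequalities in Empirical Risk
Minimization and Sparse Recovery Problems}. Springer.
\item Mass\'e, J.-C. (2002). Asymptotics for the Tukey median. \emph{J.
Multivariate Anal.} 81.
\item Minsker, S. and Shen, Y. (2024). Improved performance guarantees for Tukey's
median. arXiv:2410.00219.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions.
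\emph{Acta Sci. Math. (Szeged)} 34.
\item Rousseeuw, P. J. and Hubert, M. (1999). Regression depth. \emph{J. Amer.
Statist. Assoc.} 94.
\item Subag, E. (2018). Free energy landscapes in spherical spin glasses.
arXiv:1804.10576.
\item Tukey, J. W. (1975). Mathematics and the picturing of data. In \emph{Proc.
Internat. Congress of Mathematicians}, vol. 2.
\end{list}

\end{document}
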